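# Gradient Descent Through a Saturating Output Learns Connected Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Safran and Lee studied gradient descent on a depth 2 network with a clipped output and a fixed random hidden layer, for ball indicators under radial distributions. In this architecture, an example that is confidently misclassified stops contributing to the gradient. We ask which property of the data keeps gradient descent out of this trap. We prove that it suffices for each class to be connected, in the sense of a Poincaré inequality. Under this condition and mild anti-concentration, gradient descent learns every polynomial decision boundary of constant degree in polynomial time, with no symmetry assumption. With a smooth saturating output it also attains the Bayes error, up to $\epsilon$, under Massart noise of any rate below the frequency of the rarer label. Without connectivity, it can fail on a noiseless ball.

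As an application, we separate two architectures that express exactly the same classifiers. With a linear output, every method based on approximate gradients of the square loss needs exponential size or precision to do appreciably better than a random guess, even if its threshold is tuned afterwards. With a saturating output, plain gradient descent succeeds in polynomial time.

## 1 Introduction

A depth separation exhibits a function that a deep network expresses efficiently and a shallow one does not [7, 13, 25, 27]. It leaves open whether training finds the efficient representation. Safran and Lee [26] addressed this with a very small change of architecture. They clip the output of a depth 2 network, freeze the hidden layer at its random initialization, and run gradient descent (GD) on the square loss. Their targets are ball indicators and their input distributions are radial. Without the clip, these targets cannot be approximated efficiently.

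The clip has a price. It is flat at both ends, so an example that reaches the wrong end is ignored, and a saturating neuron can have exponentially many local minima [1]. A standard way to exclude these is to assume that every two-dimensional marginal of the neuron's input is spread around the origin [12, 32]. This is a strong demand on the output of a fixed hidden layer, which lies on a $d$-dimensional surface in a space of much higher dimension. The benefit of the clip is also unclear for classification, since a network and its clipped version have the same sign. This raises a question:

> *Which property of the data lets gradient descent learn through a saturating output, and is the saturation useful for anything besides approximation?*

We show that it suffices for each of the two classes to be connected in input space. Suppose that the network is confidently right on one part of a connected class and confidently wrong on another. It must then take unsaturated values in between. The examples located there all push the weights in a direction correlated with the true separator, so training cannot settle. This argument needs no symmetry and no spread of the features, and it tolerates label noise. It also gives a separation between the two architectures that comes from optimization alone.

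Sec. 2 contains the setting and the main theorems. Sec. 3 presents the negative results and Sec. 4 the analysis of GD. All proofs are in the appendices.

### 1.1 Our Contributions

- We prove that GD through a saturating output converges to the Bayes classifier for any bounded Lipschitz feature map that approximately separates two connected classes (Thm. 4.1). The output may be a clip, tanh or erf.

- For the random features of [26], this gives polynomial-time learning of polynomial decision boundaries under Massart noise (Thm. 2.5). Two instances are balls of arbitrary center and radius under the Gaussian distribution, and classes produced by Lipschitz generative models (Corollary 2.6).

- We show that connectivity cannot be dropped, even for a centered ball, noiseless labels and an arbitrarily wide network (Proposition 3.3).

- We prove an exponential separation in classification error between training with and without the saturation (Thm. 2.7). For the square loss it holds without noise. With any positive noise rate it also covers the logistic loss.

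### 1.2 Related Work

**Optimization-Based Separations.** Following [26], such separations were obtained for a radial target with mean-field networks [24], for functions of a quadratic feature with layerwise training [20], and between constant and logarithmic depth [23]. In each of them the weaker model cannot approximate the target, whereas ours expresses the very classifier that the stronger model finds.

Our assumption on the data is incomparable with that of [26], since a radial distribution can have poorly connected classes. Their analysis rests on a spread property of the features (their Thm. 4.5), computed with the hidden weights drawn together with the input. We do not know how to obtain it for one fixed draw of the hidden layer, and we use none of their results.

**Learning a Single Neuron.** Guarantees for GD on the non-convex square loss typically assume a well-specified model and a strictly increasing activation [19], or spread marginals [32]. Agnostic guarantees [14] do not reach the Bayes classification error. Our starting point is the perceptron argument [21], which has also been applied to GD on convex losses [15]. For a saturating loss, that argument shows that most examples saturate, but not at which end. Expansion within each class was used to analyze self-training in [31], and isoperimetry of the data was used to study robustness in [3].

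**Learning with Massart Noise.** For halfspaces under general distributions, efficient algorithms reach error $\nu+\epsilon$, where $\nu$ bounds the noise rate [5, 6, 9]. Reaching the Bayes error is hard for statistical query algorithms [6]. It is achievable in polynomial time for homogeneous halfspaces under structured distributions [2, 12], and for halfspaces of constant bias under the Gaussian distribution [10].

The closest work is [12], which shows that stationary points of a sigmoidal surrogate are accurate when all two-dimensional marginals are spread. We replace that condition by one which is preserved by Lipschitz maps, and can therefore be passed through a hidden layer. Agnostic learners handle curved boundaries, in time exponential in a power of $1/\epsilon$ or of the inverse margin [17, 28]. We know of no earlier polynomial bound in either setting of Corollary 2.6.

**Limitations of Convex Losses.** Minimizers of convex losses over linear classes can misclassify under label noise [9, 18]. Our lower bound allows both layers to be trained, by any method that uses approximate losses and gradients, in a model similar to that of [29]. We borrow from [11] the device of matching moments by adding a small combination of Legendre polynomials to a density.

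## 2 Preliminaries and Main Results

### 2.1 Notation and Terminology

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $[n]=\{1,\dots,n\}$. For a Lipschitz function $h$, let
$$|\nabla h|(\mathbf x)=\limsup_{\mathbf x'\to\mathbf x}\frac{|h(\mathbf x')-h(\mathbf x)|}{\|\mathbf x'-\mathbf x\|}.$$
Examples $(\mathbf x,y)\in\mathbb R^d\times\{\pm1\}$ are drawn from a distribution $\mathcal D$. We write $\bar y(\mathbf x)=\mathbb E[y\mid\mathbf x]$, and $f^*=\operatorname{sign}\bar y$ for the Bayes classifier. The two *classes* are the sets $\{f^*=\pm1\}$.

**Assumption 2.1 (Labels).** For some $\nu\in[0,\frac12)$ and $\Delta>0$,
$$\mathbb P[y\ne f^*(\mathbf x)\mid\mathbf x]\le\nu\ \text{ a.s.},\qquad \min_{a=\pm1}\mathbb P[y=a]\ge\nu+\Delta/2 .$$
With $\kappa=1-2\nu$, these read $|\bar y|\ge\kappa$ and $|\mathbb Ey|\le\kappa-\Delta$.

The first condition is Massart noise, in which the flip probability may depend arbitrarily on $\mathbf x$. When $\nu=0$, the second only asks that both classes have positive mass.

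The *linear-output* architecture is
$$N(\mathbf x)=\sum_{j=1}^r w_j\,\sigma(\langle\mathbf u_j,\mathbf x\rangle+b_j)+b_0,\tag{1}$$
where $\sigma$ and $\sigma'$ have at most polynomial growth. Its *size* is the largest of $r$ and the absolute values of its parameters. The *saturating* architecture is
$$\mathbf x\mapsto\kappa\,\psi(z_{\mathbf w}(\mathbf x)),\qquad z_{\mathbf w}(\mathbf x)=b_0+\langle\mathbf w,\phi(\mathbf x)\rangle,\qquad \phi_j(\mathbf x)=\frac{\operatorname{erf}(\langle\mathbf u_j,\mathbf x\rangle+b_j)}{\sqrt r}.\tag{2}$$

**Assumption 2.2 (Output Non-linearity).** The function $\psi:\mathbb R\to[-1,1]$ is odd and Lipschitz. For a constant $C\ge1$, its derivative has total variation at most $C$ and satisfies
$$\frac{1-\psi(z)^2}{C}\le\psi'(z)\le\frac{C}{1+z^2}.$$
In addition, either $\psi'$ is $C$-Lipschitz, or $\nu=0$ and $\psi$ is the clip $z\mapsto\max\{-1,\min\{z,1\}\}$, with $\psi'=\mathbf 1_{(-1,1)}$.

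The clip, tanh and erf all qualify. With $\nu=0$ and the clip, Eq. (2) is the architecture of [26], rescaled to labels $\pm1$ and given an output bias. Its sign is always that of $z_{\mathbf w}$, which is a network of the form (1).

A distribution satisfies the *Poincaré inequality with constant $K$* if, for independent samples $X,X'$ and all bounded Lipschitz $h$,
$$\mathbb E|h(X)-h(X')|\le K\,\mathbb E|\nabla h|(X).$$
This is the functional form of Cheeger's isoperimetric inequality. It excludes narrow bottlenecks.

**Definition 2.3 (Connected Classes).** Let $f:\mathbb R^d\to\mathbb R$ satisfy $f^*f\ge0$ a.s. We say that $\mathcal D$ is *$(\gamma,\zeta,K)$-connected with respect to $f$* if there are sets $A_+,A_-$ of positive probability such that:

1. $f\ge\gamma$ on $A_+$ and $f\le-\gamma$ on $A_-$.
2. $\mathbb P[A_+\cup A_-]\ge1-\zeta$.
3. Conditioned on either set, $\mathbf x$ satisfies the Poincaré inequality with constant $K$.

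Given $n$ i.i.d. examples, GD performs $\mathbf w_{t+1}=\mathbf w_t-\eta\nabla\hat F(\mathbf w_t)$, where
$$\hat F(\mathbf w)=\frac1{2n}\sum_{i=1}^n\big(\kappa\psi(z_{\mathbf w}(\mathbf x_i))-y_i\big)^2,\qquad F(\mathbf w)=\frac12\,\mathbb E\big(\kappa\psi(z_{\mathbf w}(\mathbf x))-y\big)^2 .$$
Gradients are defined by the chain rule. We abbreviate $z_t=z_{\mathbf w_t}$.

**Assumption 2.4 (Initialization).** As in [26], the hidden weights and biases are i.i.d. $\mathcal N(0,\frac14)$ and are held fixed. We start from $\mathbf w_0=\mathbf 0$. The bias $b_0$ is fixed so that $\kappa\psi(b_0)$ is the average label in the sample, and is $0$ if this is impossible.

### 2.2 Main Results

Our first theorem applies to any polynomial decision boundary. Fix an odd integer $k$. For a polynomial $p$ of degree at most $k$, scaled so that its coefficient vector has unit norm, put
$$\bar p(\mathbf x)=p(\mathbf x)\,(3+\|\mathbf x\|^2)^{-k/2}.$$

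**Theorem 2.5.** Fix $k$, $\psi$ and $\beta>0$, and let $\epsilon,\delta\in(0,1)$. Suppose that Assumptions 2.1, 2.2 and 2.4 hold with $f^*=\operatorname{sign}p$, and that:

- $\mathbb P[|\bar p(\mathbf x)|\le t]\le Bt^\beta$ for all $t>0$.
- $\mathcal D$ is $(\gamma,\epsilon\Delta^2/100,K)$-connected with respect to $\bar p$.

Then there are a constant $c$ and $\tau_0=\operatorname{poly}(B,K,1/\gamma,1/\Delta,1/\epsilon,\ln(1/\delta))$ with the following property. If
$$\eta\le\frac1{3C^2},\qquad \tau:=\eta T\ge\tau_0,\qquad r\ge d+\tau^2,\qquad n\ge c\tau^2r,$$
then with probability at least $1-\delta$, the $T$-th iterate of GD satisfies
$$\mathbb P\big[\operatorname{sign}z_T(\mathbf x)\ne f^*(\mathbf x)\big]\le\mathbb E\big(\psi(z_T(\mathbf x))-f^*(\mathbf x)\big)^2\le\epsilon .$$
The same holds without a sample if $|\kappa\psi(b_0)-\mathbb Ey|\le\Delta/2$ and each step uses any vector within distance $1/\tau$ of $\nabla F(\mathbf w_t)$.

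The proof is in Appendix A.1. The error is measured against $f^*$, so the error on the noisy labels is within $\epsilon$ of the Bayes error. The inputs need not have a density or finite moments. We have not optimized the polynomial. Two concrete cases follow, both proved in Appendix A.2.

**Corollary 2.6.** Under Assumptions 2.1, 2.2 and 2.4, GD attains the guarantee of Thm. 2.5 in each of the following settings.

1. The input is $\mathcal N(\mathbf 0,I_d)$ with $d\ge3$, and the positive class is a ball of any center and radius. Here $r,n,T=\operatorname{poly}(d,1/\Delta,1/\epsilon,\ln(1/\delta))$.
2. Each class-conditional distribution is the image of a standard Gaussian, of any dimension, under a $\Lambda$-Lipschitz map. The classes are separated by a polynomial $p$ of constant degree with $|\bar p|\ge\gamma$ a.s. Here $r,n,T=\operatorname{poly}(d,\Lambda,1/\gamma,1/\Delta,1/\epsilon,\ln(1/\delta))$.

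Some relation between noise and class balance, as in Assumption 2.1, is necessary. Under the Gaussian distribution and constant Massart noise, halfspaces whose smaller side has mass $b>\epsilon$ have statistical query complexity $d^{\Omega(\log(1/b))}$ [10]. Both classes are connected in that example, and GD with approximate gradients is a statistical query algorithm.

Our second theorem compares the two architectures. A *gradient method with resources $W$* adaptively queries networks (1) of size at most $W$. For each query it receives the population loss and its gradient in all the parameters, up to an arbitrary error of norm $1/W$. After any number of queries it outputs a measurable score $N:\mathbb R^d\to\mathbb R$. We grant it the best threshold and orientation for free:
$$\operatorname{err}_{\mathcal D}(N)=\inf_{\theta\in\mathbb R,\ a=\pm1}\mathbb P\big[a\operatorname{sign}(N(\mathbf x)-\theta)\ne f^*(\mathbf x)\big].$$

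**Theorem 2.7.** Fix $\alpha\in(0,\frac12)$, $\nu\in[0,\frac12)$, $\sigma$, and $\psi$ as in Assumption 2.2. There are constants $J$ and $c>0$ such that for all large $d$ there are compactly supported distributions $\mathcal D_1,\dots,\mathcal D_J$ with the following properties. Each has $\mathbb Ey=0$ and noise rate at most $\nu$, and its Bayes classifier is a ball indicator in a block of the coordinates. Moreover:

- For every gradient method for the square loss with resources $e^{cd}$, there are $i\in[J]$ and admissible answers for which its output satisfies
$$\mathbb E\big[\operatorname{err}_{\mathcal D_i}(N)\big]\ge\tfrac12-\alpha .$$
If $\nu>0$, this holds even if the method may also query the logistic loss.

- On every $\mathcal D_i$, GD on the architecture (2) attains error $\epsilon$ with probability $1-\delta$, with $r,n,T=\operatorname{poly}(d,1/\epsilon,\ln(1/\delta))$. Gradients of inverse polynomial accuracy can replace the sample.

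The proof is in Appendix A.4. The lower bound also holds if the errors are independent $\mathcal N(0,e^{-2cd})$ variables and there are at most $e^{cd}$ queries. Since the threshold is free, attaching a monotone non-linearity after training does not help. It has to be present during training.

The lower bound is specific to approximate gradients and to the two losses named. It does not cover algorithms that inspect individual examples. In the second item, the degree of the polynomial depends on $\alpha$.

### 2.3 The Distributions Used

Let $M=\lceil3/\alpha\rceil$, $J=M^3$ and $m=2\lfloor d/(2J+2)\rfloor$. We use $J+1$ blocks $\mathbf x^{(0)},\dots,\mathbf x^{(J)}\in\mathbb R^m$ and set any remaining coordinates to zero. Let $\xi>0$ be small. For $\mathbf s=(s_0,\dots,s_J)$ in $Q=[-1,1]^{J+1}$, put
$$t_0=\frac34+\frac{s_0}8,\qquad t_j=\frac34+\frac{s_0+\xi s_j}8\quad(j\in[J]).$$
These numbers lie in $[\frac12,1]$. Given $\mathbf s$ and $y$, the blocks are independent, and $\mathbf x^{(j)}$ is uniform on the sphere of radius $t_j^{-1/2}$. Thus $\mathbf x$ determines $\mathbf s$. The $i$-th target is
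$$f_i^*(\mathbf x)=\operatorname{sign}\big(\tfrac43-\|\mathbf x^{(i)}\|^2\big)=\operatorname{sign}(s_0+\xi s_i).$$

Let $\mu_{\rm in}$ be uniform on $[-\xi^3,\xi^3]\times[-\xi,\xi]^J$, and let
$$\mu=(1-\tfrac1M)\,\mu_{\rm in}+\tfrac1M\operatorname{Unif}(Q).$$
The targets are nearly independent on the first component. The second component will be used to hide their differences. Write $\mu_i^\pm$ for the restriction of $\mu$ to $\{f_i^*=\pm1\}$, and $\mu_0^\pm$ for its restriction to $\{\pm s_0>0\}$. On $Q^\pm=\{\mathbf s\in Q:\pm s_0>\xi\}$, all the targets equal $\pm1$.

**Lemma 2.8.** Let $\xi=d^{-c'}$, where $c'$ is large enough in terms of $J$. For each $i\in[J]$ there are signed measures $q_i^\pm$ on $Q^\pm$, with densities at most $1/d$ in absolute value, such that for every polynomial $P$ of degree at most $d$,
$$\int P\,dq_i^\pm=\int P\,d(\mu_i^+-\mu_0^+).$$

The lemma is proved in Appendix A.3. We define $\mathcal D_i$ by giving the measure of $\mathbf s$ on each of the events $y=\pm1$.

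- If $\nu=0$, we use $\mu_i^+-q_i^+$ for $y=1$ and $\mu_i^-+q_i^-$ for $y=-1$.
- If $\nu>0$, we use $(1-\frac\nu2)\mu_i^++\frac\nu2\mu_i^--(1-\nu)q_i^+$ for $y=1$, and $\mu$ minus this measure for $y=-1$.

The uniform component of $\mu$ has density independent of $d$. So for large $d$ these measures are non-negative, the noise rate is at most $\nu$, and the law of $\mathbf s$ dominates $(1-\frac1M)\mu_{\rm in}$. Since $\mu_i^--\mu_0^-=-(\mu_i^+-\mu_0^+)$, the lemma gives
$$\mathbb E_{\mathcal D_i}\big[\mathbf 1\{y=a\}P(\mathbf s)\big]\ \text{ does not depend on } i,\quad\text{for } a=\pm1 \text{ and } \deg P\le d.\tag{3}$$
For $P=1$ this expectation is $\frac12$, so the labels are balanced.

## 3 Lower Bounds

The negative part of Thm. 2.7 has two ingredients. The first is that the distributions look alike to any statistic of the label and a few linear functions of the input.

**Proposition 3.1.** Let $\mathbf a_1,\dots,\mathbf a_4\in\mathbb R^d$, and let $h$ be measurable with $|h|\le1$. The expectations of $h(y,\langle\mathbf a_1,\mathbf x\rangle,\dots,\langle\mathbf a_4,\mathbf x\rangle)$ under any two of $\mathcal D_1,\dots,\mathcal D_J$ differ by at most $2d\,2^{-m/2}$.

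The reason is that, apart from an exponentially small tail, a low-dimensional projection of a sphere has a density that is polynomial in the inverse squared radius. The square loss of (1) expands into statistics of this kind, because it couples only two neurons at a time. A saturating output couples all of them.

The second ingredient is that no single score serves all the targets.

**Proposition 3.2.** For every measurable $N$,
$$\frac1J\sum_{i=1}^J\operatorname{err}_{\mathcal D_i}(N)\ge\frac12-\frac\alpha2-\xi .$$

Our last negative result concerns the saturating architecture itself.

**Proposition 3.3.** There is a finitely supported distribution on $\mathbb R^{16}$, with balanced noiseless labels given by a centered ball, and a point $\mathbf x^\circ$ in its support, such that the following holds. Let $\psi$ be the clip and let $\eta\in(0,1]$. Under Assumption 2.4, with probability tending to $1$ as $r,n\to\infty$, every iterate with $t\ge64/\eta$ misclassifies $\mathbf x^\circ$.

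This distribution has a positive margin, so it meets every hypothesis of Thm. 2.5 except connectivity. The three propositions are proved in Appendix B.

## 4 Learning Connected Classes

We now allow an arbitrary feature map in Eq. (2), as well as inexact gradients. The notation $\lesssim$ hides factors depending only on $C$.

**Theorem 4.1.** Suppose that Assumptions 2.1 and 2.2 hold and that $\mathcal D$ is $(\gamma,\zeta,K)$-connected with respect to $f$. Let $\eta\le1/(3C^2)$ and $\tau=\eta T\ge1$, and assume the following.

- The map $\phi$ is $L$-Lipschitz, and $\|\phi(\mathbf x)\|\le1$ for all $\mathbf x$.
- Some $\mathbf v$ with $\|\mathbf v\|\le1$ satisfies $\mathbb E|\langle\mathbf v,\phi(\mathbf x)\rangle-f(\mathbf x)|\le1/\tau$.
- We have $\mathbf w_0=\mathbf 0$ and $|\kappa\psi(b_0)-\mathbb Ey|\le\Delta/2$.
- The updates are $\mathbf w_{t+1}=\mathbf w_t-\eta\mathbf g_t$, with $\|\mathbf g_t-\nabla F(\mathbf w_t)\|\le1/\tau$.

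For a constant $C'\ge1$ depending only on $C$, define
$$\rho=\mathbb P\big[|f(\mathbf x)|\le\tau^{-1/4}\big]+\tau^{-1/4},\qquad \mathcal E=\frac{C'}{\kappa^2}\Big(1+\frac{KL}\gamma\Big)\sqrt{\frac\rho\Delta}+4\zeta .$$
If $\mathcal E\le\Delta^2/10$, then $\mathbb E(\psi(z_T)-f^*)^2\le5\mathcal E/\kappa^2$.

The next two subsections outline the proof, which is completed in Appendix C. The third verifies the hypotheses for random features and a finite sample.

### 4.1 The Output Becomes Flat Away from the Boundary

Define the weight of an example at time $t$ by
$$\omega_t(\mathbf x)=\kappa\,\big|\bar y(\mathbf x)-\kappa\psi(z_t(\mathbf x))\big|\,\psi'(z_t(\mathbf x)).$$
The output lies in $[-\kappa,\kappa]$ and $|\bar y|\ge\kappa$, so the residual $\bar y-\kappa\psi(z_t)$ never has sign opposite to $f^*$. This is the purpose of the factor $\kappa$ in Eq. (2). Consequently,
$$-\nabla F(\mathbf w_t)=\mathbb E[\omega_t f^*\phi],\tag{4}$$
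which is a perceptron update with the clean labels.

Let $R=\max_{t\le T}\|\mathbf w_t\|$, and let $\bar{\mathbb E}$ denote expectation over $\mathbf x$ and a uniform $t\in\{0,\dots,T-1\}$.

**Proposition 4.2.** Under the assumptions of Thm. 4.1,
$$\bar{\mathbb E}[\omega_t]\lesssim\rho\qquad\text{and}\qquad R\cdot\bar{\mathbb E}\big[\omega_t|f|\big]\lesssim\sqrt{\rho/\Delta}.$$

The factor $R$ is essential. A network with large weights can cross from one saturated value to the other within a layer of width about $1/R$, so a small gradient alone does not exclude a crossing inside a class. The usual estimates give $R\lesssim\sqrt\tau$ and $\bar{\mathbb E}[\omega_t|f|]\lesssim1/\sqrt\tau$, whose product just fails to vanish. We gain by using saturation a second time. Only unsaturated examples make the norm grow appreciably, and the usual estimates already show that these are rare.

### 4.2 From Flat to Correct

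After a smooth change of the output scale, the slope of the network at $\mathbf x$ is at most a multiple of $R\,\omega_t(\mathbf x)$. By Proposition 4.2 and the Poincaré inequality, at some time the output is nearly constant on each class. It is also nearly saturated. Up to the factor $\kappa$, it is therefore close to one of
$$f^*,\qquad -f^*,\qquad +1,\qquad -1.$$
The last three have a larger loss than the initial network, which predicts approximately the mean label. GD increases the loss by at most a negligible amount, so only $f^*$ remains. The same fact carries the guarantee to the last iterate.

### 4.3 Random Features and Finite Samples

The features of [26] represent every polynomial up to a positive factor, which is all that a classifier needs. The proof uses the standard Hermite expansion of random features (see, e.g., [8]).

**Proposition 4.3.** Let $\ell=\lceil\log_2(4/\delta)\rceil$ and $r\ge d+2\ln(4/\delta)$. With probability at least $1-\delta/2$ over the hidden layer, $\phi$ is $2$-Lipschitz and some $\mathbf v$ with $\|\mathbf v\|\le1$ satisfies
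$$\mathbb E\big|\langle\mathbf v,\phi(\mathbf x)\rangle-c_k\ell^{-1/2}\bar p(\mathbf x)\big|\le r^{-1/2},$$
where $c_k>0$ depends only on $k$.

**Proposition 4.4.** For any fixed hidden layer, with probability at least $1-\delta/4$ over the sample,
$$\sup_{\mathbf w,b_0}\|\nabla\hat F(\mathbf w)-\nabla F(\mathbf w)\|\lesssim\sqrt{\frac{r+\ln(1/\delta)}n}.$$

## A Proofs from Sec. 2 – Main Results

### A.1 Proof of Thm. 2.5

Take $\tau_0\ge8\Delta^{-2}\ln(8/\delta)$ and $c$ large. By Hoeffding's inequality, the average label is within $\Delta/2$ of $\mathbb Ey$ with probability at least $1-\delta/4$. It then lies in $(-\kappa,\kappa)$. The lower bound on $\psi'$ forces $\psi(\pm\infty)=\pm1$, so $b_0$ can be chosen as required.

Together with Propositions 4.3 and 4.4, this shows that the four listed hypotheses of Thm. 4.1 hold with probability at least $1-\delta$, with $L=2$ and $f=c_k\ell^{-1/2}\bar p$. The sample is used nowhere else.

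With respect to this $f$, the distribution is $(c_k\ell^{-1/2}\gamma,\ \epsilon\Delta^2/100,\ K)$-connected, and
$$\rho\le B\big(\sqrt\ell\,\tau^{-1/4}/c_k\big)^\beta+\tau^{-1/4}.$$
Since $\kappa\ge\Delta$, a polynomial $\tau_0$ makes the first term of $\mathcal E$ at most $\epsilon\Delta^2/20$. Then $\mathcal E\le\epsilon\Delta^2/10$, and Thm. 4.1 gives $\mathbb E(\psi(z_T)-f^*)^2\le\epsilon$. Finally, $|\psi(z_T)-f^*|\ge1$ at every misclassified point. ∎

### A.2 Proof of Corollary 2.6

We first collect some standard facts.

**Lemma A.1.** The Poincaré inequality holds with the following constants.

1. $\sqrt{\pi/2}$ for a standard Gaussian.
2. $O(D)$ for a log-concave density supported on a set of diameter $D$.
3. $\pi$ for the uniform distribution on the unit sphere of $\mathbb R^m$, $m\ge2$.
4. $K_1+K_2$ for a product of distributions with constants $K_1,K_2$.
5. $\Lambda K$ for a $\Lambda$-Lipschitz image of a distribution with constant $K$.
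6. $A^3K$ for a distribution with density in $[1/A,A]$ relative to one with constant $K$.

*Proof.* Item 1 is the Maurey–Pisier inequality [22]. Item 2 is the functional form of the isoperimetric inequality of [16]. For item 3, integrate $|\nabla h|$ along the shortest geodesic from $X$ to $X'$. Its length is at most $\pi$, and the point at any fixed fraction of the way is uniform by rotation invariance.

For item 4, resample one factor at a time. For item 5, extend the map $G$ to the whole space by Kirszbraun's theorem and use $|\nabla(h\circ G)|\le\Lambda\,|\nabla h|\circ G$. For item 6, change the measure twice on the left side and once on the right. ∎

*Proof of the corollary.* In the second setting, take $A_\pm=\{\pm\bar p\ge\gamma\}$. By items 1 and 5, Thm. 2.5 applies with $K=2\Lambda$, $\beta=1$ and $B=1/\gamma$.

In the first setting, take $k=3$ and write $p=a\|\mathbf x\|^2+\langle\mathbf b,\mathbf x\rangle+a_0$, with $da^2+\|\mathbf b\|^2+a_0^2=1$. Since $a_0^2\le2(da+a_0)^2+2d^2a^2$,
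$$\mathbb Ep^2=2da^2+\|\mathbf b\|^2+(da+a_0)^2\ge\frac1{2d}.$$
For a quadratic in Gaussian variables, the Carbery–Wright inequality [4] states that $\mathbb P[|p|\le t(\mathbb Ep^2)^{1/2}]=O(\sqrt t)$. With Markov's inequality, we obtain
$$\mathbb P[|p|\le t]=O(d^{1/4}\sqrt t),\qquad \mathbb P[3+\|\mathbf x\|^2>S]\le2d/S.$$
Splitting according to the second event with $S=t^{-1/3}$ gives $\mathbb P[|\bar p|\le t]=O(d\,t^{1/4})$.

For connectivity, let $\zeta=\epsilon\Delta^2/100$ and rotate so that $\mathbf b$ is parallel to the first axis. Put $S=6d/\zeta$, and let $t$ be a small constant times $\zeta^2/\sqrt d$. Define
$$A_\pm=\big\{\pm p\ge t,\quad 3+\|\mathbf x\|^2\le S,\quad \|\mathbf x\|^2-x_1^2\ge t\big\}.$$
The last constraint fails with probability at most $\mathbb P[\chi_2^2<t]\le t/2$, so $\mathbb P[A_+\cup A_-]\ge1-\zeta$. Each class has mass at least $\Delta/2>\zeta$ by Assumption 2.1, so both sets have positive probability. On them, $|\bar p|\ge tS^{-3/2}$.

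Let $X=\|\mathbf x\|^2$. The pair $(x_1,X)$ has density proportional to
$$e^{-X/2}(X-x_1^2)^{(d-3)/2}\quad\text{on }\{X>x_1^2\},$$
which is log-concave. In these coordinates, each of $A_\pm$ is convex and has diameter $O(S)$. Moreover, $\mathbf x=(x_1,\sqrt{X-x_1^2}\,\boldsymbol\theta)$, with $\boldsymbol\theta$ independent and uniform on the unit sphere of $\mathbb R^{d-1}$. On each of $A_\pm$, this parametrization is $O(\sqrt{S/t})$-Lipschitz. Items 2–5 give $K=\operatorname{poly}(d,1/\zeta)$, and Thm. 2.5 applies. ∎

### A.3 Proof of Lemma 2.8

The measure $\mu_i^+-\mu_0^+$ is supported on the slab $\{|s_0|\le\xi\}$. The part coming from $\operatorname{Unif}(Q)$ has total variation at most $\xi$. The part coming from $\mu_{\rm in}$ has total variation at most $1$, is supported in $[-\xi,\xi]^{J+1}$, and has total mass zero by the symmetry $\mathbf s\mapsto-\mathbf s$. Hence, with suprema taken over the slab,
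$$\Big|\int P\,d(\mu_i^+-\mu_0^+)\Big|\le\xi\Big(\sup|P|+\sum_{j=0}^J\sup|\partial_jP|\Big).\tag{5}$$

A Legendre polynomial of degree at most $d$ is bounded by $1$ on $[-1,1]$. By Markov's inequality for polynomials, its $l$-th derivative is bounded there by $d^{2l}$. Taylor's formula then bounds the polynomial by $e^8$, and its derivative by $e^8d^2$, within distance $8/d^2$ of the interval.

Let $\{P_a\}$ be the $(d+1)^{J+1}$ rescaled products of Legendre polynomials, of degree at most $d$ in each variable, that are orthonormal in $L^2(Q^+)$. If $\xi\le d^{-2}$, the preceding bounds show that these functions and their first derivatives are at most $d^{O_J(1)}$ on $Q^+$ and on the slab. Let $q_i^+$ have density
$$\sum_a\Big(\int P_a\,d(\mu_i^+-\mu_0^+)\Big)P_a\quad\text{on }Q^+.$$
It has the required moments by orthonormality. By Eq. (5), its density is at most $\xi d^{O_J(1)}$, which is at most $1/d$ for large $c'$. The construction of $q_i^-$ is symmetric. ∎

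### A.4 Proof of Thm. 2.7

**Lower bound.** Consider a network (1) of size at most $W=e^{cd}$. Its square loss, and each coordinate of the gradient, expands into at most $(r+2)^2$ expectations. Each integrand depends on $y$ and on at most three linear functions of $\mathbf x$, namely two pre-activations and one input coordinate. Each is bounded by $(dW)^{O(1)}$ on the support.

By Proposition 3.1, the exact answers under any two of the distributions differ in norm by at most $(dW)^{O(1)}2^{-m/2}$. For small $c$ and large $d$, this is at most $e^{-3cd}$.

If $\nu>0$, all the distributions have the same input marginal. Since
$$\ln(1+e^{-yN})=\ln\big(2\cosh(N/2)\big)-yN/2,$$
only the last term can distinguish them, and the same bound holds for the logistic loss.

The exact answers for $\mathcal D_1$ are therefore admissible for every $\mathcal D_i$. With these answers, the law of the output does not depend on $i$. By Proposition 3.2, some $i$ has expected error at least $\frac12-\frac\alpha2-\xi$.

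With Gaussian errors, the laws of one answer under two distributions are within $e^{-2cd}$ in total variation. The laws of the whole transcript are thus within $e^{-cd}$, and the bound decreases by at most this amount. In both cases it is at least $\frac12-\alpha$ for large $d$.

**Upper bound.** Assumption 2.1 holds with $\Delta=\kappa$. Take $k=3$, and let $p$ be the normalization of
$$\frac43-\|\mathbf x^{(i)}\|^2=\frac{s_0+\xi s_i}{6t_i}.$$
Up to factors depending on $J$, we have $|\bar p|\asymp|s_0+\xi s_i|/\sqrt d$. The density of $\mathbf s$ on $Q$ lies between a positive constant and $d^{O_J(1)}$. This gives anti-concentration with $\beta=1$ and $B=d^{O_J(1)}$.

Given $\zeta=\epsilon\Delta^2/100$, let $A_\pm=\{\pm(s_0+\xi s_i)\ge t\}$, with $t=\zeta d^{-O_J(1)}$ small enough that at most $\zeta$ of the mass is lost. Conditioned on either set, $\mathbf s$ has density within a factor $d^{O_J(1)}$ of the uniform density on a convex subset of $Q$. The input is an $O_J(1)$-Lipschitz function of $\mathbf s$ and of $J+1$ independent uniform unit vectors. Lemma A.1 gives $K=d^{O_J(1)}$, and Thm. 2.5 applies. Without a sample, we take $b_0=0$. ∎

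## B Proofs from Sec. 3 – Lower Bounds

### B.1 Proof of Proposition 3.1

In each block, choose a four-dimensional subspace containing the components of $\mathbf a_1,\dots,\mathbf a_4$ in that block. Let $\mathbf z_j$ be the projection of $\mathbf x^{(j)}$ onto it. The statistic is a function of $(y,\mathbf z_0,\dots,\mathbf z_J)$.

Given $\mathbf s$ and $y$, the projections are independent, with densities
$$c_m\,t_j^2\,\big(1-t_j\|\mathbf z_j\|^2\big)_+^{(m-6)/2}.$$
Let $G$ be the event that $\|\mathbf z_j\|\le1$ for all $j$. On $G$ the positive parts can be dropped, since $t_j\le1$. As $m$ is even, the joint density is then a polynomial in $\mathbf s$ of degree at most $(J+1)m/2\le d$. By Eq. (3), $\mathbb E_{\mathcal D_i}[h\mathbf 1_G]$ does not depend on $i$.

The variable $t_j\|\mathbf z_j\|^2$ has the $\operatorname{Beta}(2,\frac{m-4}2)$ distribution, and $t_j\ge\frac12$. Hence
$$\mathbb P[\|\mathbf z_j\|>1]\le2^{-(m-4)/2}\Big(1+\frac{m-4}4\Big)=m\,2^{-m/2}.$$
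A union bound gives $\mathbb P[G^c]\le d\,2^{-m/2}$, and the claim follows. ∎

### B.2 Proof of Proposition 3.2

Draw $\mathbf s$ from $\mu_{\rm in}$ and generate $\mathbf x$ from it. The variables $Y_i=\operatorname{sign}s_i$, for $i\in[J]$, are independent uniform signs. Also,
$$\mathbb P[f_i^*\ne Y_i]\le\mathbb P[|s_i|\le\xi^2]=\xi .$$

Breaking ties at random, write $N(\mathbf x)$ as a non-decreasing function of a variable $V$ that is uniform on $[0,1]$. Partition the probability space into events $I_1,\dots,I_M$ by dividing the range of $V$ into $M$ equal intervals. Any threshold classifier $h$ of $N$ is constant on all but at most one of these events. Therefore
$$|\mathbb E[hY_i]|\le\frac1M+\sum_{l=1}^M\big|\mathbb E[Y_i\mathbf 1_{I_l}]\big| .$$
Bessel's inequality gives $\sum_i\mathbb E[Y_i\mathbf 1_{I_l}]^2\le1/M$ for each $l$. By Cauchy–Schwarz, the average over $i$ of the right side above is at most $1/M+M/\sqrt{JM}=2/M$.

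Under $\mu_{\rm in}$, the average error of the best threshold classifiers is thus at least $\frac12-\frac1M-\xi$. Under each $\mathcal D_i$, the law of $\mathbf s$ dominates $(1-\frac1M)\mu_{\rm in}$. The average in the proposition is therefore at least $\frac12-\frac3{2M}-\xi$, and $M\ge3/\alpha$. ∎

### B.3 Proof of Proposition 3.3

Let $\iota>0$ be a small absolute constant, and let $\lambda$ be large in terms of $\iota$. The support consists of:

- the points $-2\lambda\mathbf e_j$ for $j\in[16]$, each with mass $\frac1{32}$ and label $-1$;
- the points $\lambda\mathbf e_j$ for $j\in[16]$, each with mass $\frac1{32}-\frac\iota{16}$ and label $+1$;
- the point $\mathbf x^\circ=-\frac\lambda4(1,\dots,1)$, with mass $\iota$ and label $+1$.

The labels are balanced and agree with the centered ball of radius $3\lambda/2$.

As $r\to\infty$, the inner product of the features of two support points converges in probability to its expectation. As $\lambda\to\infty$, that expectation tends to $\frac2\pi\arcsin(\cos\vartheta)$, where $\vartheta$ is the angle between the points. Note that $\frac2\pi\arcsin\frac14>0.16$. So with probability tending to $1$, there are orthonormal $\mathbf o_1,\dots,\mathbf o_{16}\in\mathbb R^r$ such that
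$$\|y\phi(\mathbf x)-\mathbf o_j\|\le\iota\ \text{ for }\mathbf x\in\{\lambda\mathbf e_j,-2\lambda\mathbf e_j\},\qquad \langle\phi(\mathbf x^\circ),\mathbf o_j\rangle\le-0.15 .$$
With probability tending to $1$, we also have $|b_0|\le\iota$, and all sample frequencies are within $\iota$ of the true masses.

Let $\mathbf o=\sum_j\mathbf o_j$ and $H(\mathbf w)=\frac1{32}\sum_j(1-\langle\mathbf w,\mathbf o_j\rangle)_+^2$. The iterates of GD on $H$ from the origin are $(1-(1-\eta/16)^t)\mathbf o$.

Within distance $\frac12$ of the segment $[\mathbf 0,\mathbf o]$, every support point other than $\mathbf x^\circ$ has $yz_{\mathbf w}>-1$, so its loss is $\frac12(1-yz_{\mathbf w})_+^2$. In this region, therefore, $\|\nabla\hat F-\nabla H\|=O(\iota)$. The gradient step of $H$ is non-expansive. By induction, the two trajectories stay within $O(\iota)$ of each other up to time $t_1=\lceil64/\eta\rceil$. Thus
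$$\|\mathbf w_{t_1}-\mathbf o\|\le4e^{-4}+O(\iota).$$

In particular, $\mathbf w_{t_1}$ lies in the unit ball around $\bar{\mathbf w}=(1+10\iota)\mathbf o$. At $\bar{\mathbf w}$, every point other than $\mathbf x^\circ$ has
$$yz_{\bar{\mathbf w}}\ge(1+10\iota)(1-4\iota)-\iota\ge1 .$$
Throughout the unit ball these points have $yz_{\mathbf w}\ge0$, while $z_{\mathbf w}(\mathbf x^\circ)\le-1.4+\iota<-1$.

On that ball, $\nabla\hat F$ is therefore the gradient of a convex $1$-smooth function minimized at $\bar{\mathbf w}$, namely the squared hinge loss on the other points. A step of size $\eta\le1$ cannot increase the distance to $\bar{\mathbf w}$. All later iterates remain in the ball and misclassify $\mathbf x^\circ$. ∎

## C Proofs from Sec. 4 – Convergence of Gradient Descent

We begin with a descent lemma that also covers the clip.

**Lemma C.1.** Under the assumptions of Thm. 4.1, for $0\le t\le t'\le T$,
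$$F(\mathbf w_{t'})\le F(\mathbf w_t)+\frac1{2\tau}.$$
Moreover, $\eta\sum_{t<T}\|\mathbf g_t\|^2\le12$ and $R\le\sqrt{12\tau}$.

*Proof.* Up to an additive constant, the conditional loss at $\mathbf x$ is $\ell_{\mathbf x}(z)=\frac12(\kappa\psi(z)-\bar y(\mathbf x))^2$. We claim that
$$\ell_{\mathbf x}(z')\le\ell_{\mathbf x}(z)+\ell_{\mathbf x}'(z)(z'-z)+\tfrac{3C^2}2(z'-z)^2 .$$
If $\psi'$ is $C$-Lipschitz, this holds because $\ell_{\mathbf x}'$ is $(C^2+2C)$-Lipschitz. For the clip with $\nu=0$, we have $\ell_{\mathbf x}(z)=\min\{2,\frac12(1-yz)_+^2\}$. This is a minimum of two $1$-smooth functions, and $\ell'_{\mathbf x}(z)$ is the derivative of one that attains the minimum at $z$. The claim follows in this case too.

Using $\|\phi\|\le1$ and $\eta\le1/(3C^2)$, we get
$$\begin{aligned}F(\mathbf w_{t+1})-F(\mathbf w_t)&\le-\eta\langle\nabla F(\mathbf w_t),\mathbf g_t\rangle+\frac\eta2\|\mathbf g_t\|^2\\&=-\frac\eta2\|\nabla F(\mathbf w_t)\|^2+\frac\eta2\|\mathbf g_t-\nabla F(\mathbf w_t)\|^2 .\end{aligned}$$
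The last term is at most $\eta/(2\tau^2)$, and summing gives the first assertion.

Since $0\le F\le2$, summing also gives $\eta\sum_{t<T}\|\nabla F(\mathbf w_t)\|^2\le5$. Hence $\eta\sum_{t<T}\|\mathbf g_t\|^2\le12$, and Cauchy–Schwarz yields $R\le\eta\sum_{t<T}\|\mathbf g_t\|\le\sqrt{12\tau}$. ∎

### C.1 Proof of Proposition 4.2

By Assumption 2.2,
$$\omega_t\,(1+z_t^2)\le2C.\tag{6}$$
Eq. (4), the property of $\mathbf v$ and the bound on the gradient error give
$$-\langle\mathbf g_t,\mathbf v\rangle\ge\mathbb E\big[\omega_t|f|\big]-\frac{3C}\tau .$$
Multiplying by $\eta$, summing, and using $\langle\mathbf w_T,\mathbf v\rangle\le R$, we obtain
$$\tau\,\bar{\mathbb E}\big[\omega_t|f|\big]\le R+3C.\tag{7}$$
Split according to whether $|f|\le\tau^{-1/4}$. With Lemma C.1, this yields
$$\bar{\mathbb E}[\omega_t]\le2C\,\mathbb P\big[|f|\le\tau^{-1/4}\big]+\tau^{1/4}\cdot\frac{\sqrt{12\tau}+3C}\tau\lesssim\rho,$$
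which is the first claim.

We now improve the bound on $R$. Since $|\psi(b_0)|\le1-\Delta/2$,
$$\frac\Delta2\le1-\psi(b_0)^2\le C\psi'(b_0)\le\frac{C^2}{1+b_0^2},$$
and so $1+|b_0|\lesssim\Delta^{-1/2}$. By Eq. (4) and $\langle\mathbf w_t,\phi\rangle=z_t-b_0$,
$$\|\mathbf w_{t+1}\|^2-\|\mathbf w_t\|^2\le2\eta\,\mathbb E\big[\omega_t|z_t-b_0|\big]+\frac{2\eta R}\tau+\eta^2\|\mathbf g_t\|^2 .$$
All terms on the right are non-negative, so summing gives
$$R^2\le2\tau\,\bar{\mathbb E}\big[\omega_t|z_t-b_0|\big]+2R+12\eta .$$
By Cauchy–Schwarz, Eq. (6) and the first claim,
$$\bar{\mathbb E}\big[\omega_t|z_t-b_0|\big]\le(1+|b_0|)\,\bar{\mathbb E}\Big[\omega_t\sqrt{1+z_t^2}\Big]\le(1+|b_0|)\sqrt{2C\,\bar{\mathbb E}[\omega_t]}\lesssim\sqrt{\rho/\Delta}.$$
Since $\tau\sqrt{\rho/\Delta}\ge1$, it follows that $(R+3C)^2\lesssim\tau\sqrt{\rho/\Delta}$. Multiplying Eq. (7) by $R/\tau$ proves the second claim. ∎

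### C.2 Proof of Thm. 4.1

Write $\psi_t=\psi(z_t)$. Since $|\bar y|\ge\kappa$,
$$\omega_t\ge\kappa^2(1-|\psi_t|)\psi'(z_t)\ge\frac{\kappa^2}2(1-\psi_t^2)\psi'(z_t)\ge\frac{\kappa^2}{2C}(1-|\psi_t|)^2.\tag{8}$$

**Step 1: The output is nearly saturated.** By Eq. (8), Cauchy–Schwarz and Proposition 4.2,
$$\bar{\mathbb E}[1-|\psi_t|]\lesssim\sqrt\rho/\kappa.\tag{9}$$

**Step 2: It is nearly constant on each class.** Let $h_t=(3\psi_t-\psi_t^3)/2$. This function has the sign of $\psi_t$ and satisfies $|\psi_t|\le|h_t|\le1$. As a function of $z_t$ it is continuously differentiable, even for the clip, with derivative $\frac32(1-\psi_t^2)\psi'(z_t)$. Since $z_t$ is $LR$-Lipschitz, Eq. (8) gives
$$|\nabla h_t|\le\frac{3LR}{\kappa^2}\,\omega_t\quad\text{a.s.}$$

Let $c_t(\mathbf x)$ equal $\mathbb E[h_t\mid A_+]$ on the positive class and $\mathbb E[h_t\mid A_-]$ on the negative class. Apply the Poincaré inequality on $A_+$ and on $A_-$, where $|f|\ge\gamma$, and bound $|h_t-c_t|$ by $2$ elsewhere. This gives
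$$\mathbb E|h_t-c_t|\le\frac{3KL}{\gamma\kappa^2}\,R\,\mathbb E\big[\omega_t|f|\big]+2\zeta.\tag{10}$$

Let $a_t=\operatorname{sign}c_t$, with $\operatorname{sign}0=1$. It is one of the four functions $f^*,-f^*,1,-1$. We have $|c_t-a_t|=1-|c_t|\le1-|h_t|+|h_t-c_t|$ and $|\psi_t-h_t|=|h_t|-|\psi_t|$. Hence
$$|\psi_t-a_t|\le(1-|\psi_t|)+2|h_t-c_t|.$$
By Eqs. (9) and (10) and Proposition 4.2, $\bar{\mathbb E}|\psi_t-a_t|\le\mathcal E$ for a suitable $C'$. Fix a time $t<T$ with $\mathbb E|\psi_t-a_t|\le\mathcal E$.

**Step 3: The constants are the right ones.** For a function $a$, let $F[a]=\frac12\mathbb E(\kappa a-y)^2$. Then
$$|F(\mathbf w_t)-F[a_t]|\le2\mathcal E .$$
Note that $1/\tau\le\sqrt\rho\le\mathcal E$. By Lemma C.1 and the choice of $b_0$,
$$F[a_t]\le F(\mathbf 0)+\tfrac52\mathcal E\le\tfrac12\operatorname{Var}(y)+\tfrac18\Delta^2+\tfrac14\Delta^2 .$$
On the other hand, $|\mathbb Ey|\le\kappa-\Delta$ implies
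$$F[\pm1]\ge\tfrac12\operatorname{Var}(y)+\tfrac12\Delta^2 .$$
Also $F[-f^*]\ge F[1]$, because $-f^*(\mathbf x)$ is the worse of the two signs at every $\mathbf x$. Thus $a_t=f^*$.

**Step 4: The last iterate.** By Lemma C.1, $F(\mathbf w_T)\le F[f^*]+\frac52\mathcal E$. Almost surely, $\kappa f^*$ lies between $\kappa\psi_T$ and $\bar y$, so
$$(\kappa\psi_T-\bar y)^2-(\kappa f^*-\bar y)^2\ge\kappa^2(\psi_T-f^*)^2 .$$
Taking expectations gives $\frac{\kappa^2}2\mathbb E(\psi_T-f^*)^2\le\frac52\mathcal E$, as required. ∎

### C.3 Proof of Proposition 4.3

By the standard bound on Gaussian matrices [30], with probability at least $1-\delta/4$ the hidden weight matrix has spectral norm at most
$$\tfrac12\Big(\sqrt r+\sqrt d+\sqrt{2\ln(4/\delta)}\Big)\le\tfrac32\sqrt r .$$
Since erf is $\frac2{\sqrt\pi}$-Lipschitz, $\phi$ is then $2$-Lipschitz.

Put $\mathbf X=(\mathbf x,1)$ and $\mathbf G_j=2(\mathbf u_j,b_j)$, so that $\mathbf G_j$ is a standard Gaussian in $\mathbb R^{d+1}$. Write $p(\mathbf x)=\sum_{|\mathbf i|=k}p_{\mathbf i}\mathbf X^{\mathbf i}$, and let $H=\sum_{\mathbf i}p_{\mathbf i}\mathrm{He}_{\mathbf i}$, where $\mathrm{He}_{\mathbf i}$ are the monic multivariate Hermite polynomials. Then
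$$\mathbb EH(\mathbf G)^2=\sum_{\mathbf i}p_{\mathbf i}^2\,\mathbf i!\le k! .$$

For real $t$,
$$\mathbb E\operatorname{erf}\Big(\frac{t+\langle\mathbf G,\mathbf X\rangle}2\Big)=\operatorname{erf}\Big(\frac t{\sqrt{6+2\|\mathbf x\|^2}}\Big).$$
Differentiating $k$ times at $t=0$ and using Gaussian integration by parts, we obtain
$$\mathbb E\Big[H(\mathbf G)\operatorname{erf}\big(\tfrac12\langle\mathbf G,\mathbf X\rangle\big)\Big]=a_k\,\bar p(\mathbf x),\qquad a_k=2^{-k/2}\operatorname{erf}^{(k)}(0).$$
The constant $a_k$ is non-zero because $k$ is odd.

Choose $\ell$ disjoint groups of $r'=\lfloor r/\ell\rfloor\ge r/(2\ell)$ neurons. For one group, set $v'_j=\sqrt r\,H(\mathbf G_j)/r'$ on the group and $v_j'=0$ elsewhere. In expectation over the hidden layer,
$$\mathbb E\|\mathbf v'\|^2\le2\ell\,k!,\qquad \mathbb E\,\mathbb E_{\mathbf x}\big(\langle\mathbf v',\phi(\mathbf x)\rangle-a_k\bar p(\mathbf x)\big)^2\le\frac{2\ell\,k!}r .$$
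By Markov's inequality, with probability at least $\frac12$ both random quantities are at most four times these bounds. The groups are independent, so this happens for some group with probability at least $1-\delta/4$. For that group, take $\mathbf v=\operatorname{sign}(a_k)\,\mathbf v'/\sqrt{8\ell\,k!}$ and $c_k=|a_k|/\sqrt{8\,k!}$. ∎

### C.4 Proof of Proposition 4.4

Let $E_j=\sqrt r\,\phi_j(\mathbf x)\in[-1,1]$. Multiplied by $\sqrt r$, the $j$-th coordinate of the gradient on one example is
$$\kappa^2(\psi\psi')(z_{\mathbf w})\,E_j-\kappa\,\psi'(z_{\mathbf w})\,yE_j .$$
The functions $\psi'$ and $\psi\psi'$ vanish at $-\infty$ and have total variation at most $3C$. Each is therefore a signed mixture, of total mass at most $3C$, of indicators of open or closed half-lines.

It thus suffices to bound the deviation of the empirical mean of $Z\cdot\mathbf 1\{\phi(\mathbf x)\in S\}$, uniformly over affine halfspaces $S\subseteq\mathbb R^r$, for each of the $2r$ fixed multipliers $Z\in\{E_j,yE_j\}$. Write
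$$Z=\int_0^1\big(\mathbf 1\{Z>t\}-\mathbf 1\{Z<-t\}\big)\,dt .$$
Halfspaces have VC dimension $r+1$, and intersecting them with a fixed set does not increase it. For a class of VC dimension $V$, the expected uniform deviation is $O(\sqrt{V/n})$ [30]. The expected deviation for each multiplier is therefore $O(\sqrt{r/n})$.

By McDiarmid's inequality and a union bound, with probability at least $1-\delta/4$ all $2r$ deviations are $O(\sqrt{(r+\ln(1/\delta))/n})$. Dividing by $\sqrt r$ and summing the squares of the $r$ coordinates completes the proof. ∎
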